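\documentclass[11pt]{amsart}
\usepackage[a4paper,left=3cm,right=3cm,bottom=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathbb D}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The exact diagram $(\lambda_1,\mu_1)$, with and without holes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find all the values taken by the pair $(\lambda_1,\mu_1)$ of first Dirichlet and first non-trivial Neumann eigenvalues on plane Lipschitz sets of given area. Only the closure of this range was known, from work of Ftouhi and Henrot. We then solve the same problem for simply connected domains. There the Faber--Krahn and Szeg\H o--Weinberger inequalities are not a complete system, and we prove the optimal inequality that completes it. For convex domains, the method lowers the upper bound for $|\Omega|^2\lambda_1\mu_1$ to $237$. It also shows that, at fixed area, the disc maximizes $\lambda_1^p\mu_1$ if and only if $p\le 1/((j'_{1,1})^2-1)$.
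\end{abstract}

\maketitle

\section{Introduction}

A plane domain has area $\pi$ and first Dirichlet eigenvalue $\lambda_1=20$. Which values can its first non-trivial Neumann eigenvalue $\mu_1$ take? Does the answer change if holes are forbidden? To treat all such questions together, set
$$x(\Omega)=|\Omega|\lambda_1(\Omega),\qquad y(\Omega)=|\Omega|\mu_1(\Omega).$$
Let $\mathcal O$ be the class of bounded Lipschitz open subsets of $\R^2$, $\mathcal S$ the subclass of connected and simply connected sets, and $\mathcal K$ the subclass of convex sets. The ranges of $(x,y)$ on $\mathcal O$, $\mathcal S$ and $\mathcal K$ are the {\it Blaschke--Santal\'o diagrams} $\mathcal E$, $\mathcal E^S$ and $\mathcal E^C$. The first and the last were introduced by I.~Ftouhi and A.~Henrot \cite{FH}. Diagrams for other pairs of eigenvalues are studied in \cite{AH,BBF,HM}.

We use the following notation. We identify $\R^2$ with $\mathbb C$ and write $z=te^{i\theta}$. The disc of centre $a$ and radius $r$ is $B_r(a)$, with $B_r=B_r(0)$ and $\D=B_1$. We put $j=j_{0,1}\approx2.40483$ and $\kappa=(j'_{1,1})^2\approx3.38996$, where $j_{0,1}$ and $j'_{1,1}$ are the first positive zeros of $J_0$ and $J_1'$. Discs correspond to the point $A=(x_B,y_B)=(\pi j^2,\pi\kappa)$. The inequalities of Faber--Krahn and Szeg\H o--Weinberger (see \cite{He,Sz,W}) read
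\begin{equation}\label{classical}
x(\Omega)\ge x_B,\qquad y(\Omega)\le y_B\qquad(\Omega\in\mathcal O),
\end{equation}
and each is an equality only for discs. Finally,
$$\rho(\Omega)=j/\sqrt{\lambda_1(\Omega)}$$
is the radius of the disc having the same first Dirichlet eigenvalue as $\Omega$.

\medskip
It is proved in \cite[Theorem 2.7]{FH} that the closure of $\mathcal E$ is $[x_B,+\infty)\times[0,y_B]$. Which points are attained is left open there. In Section \ref{secgen} we show that
$$\mathcal E=\{A\}\cup\big((x_B,+\infty)\times[0,y_B)\big).$$

Section \ref{secsc} contains our main result, Theorem \ref{main}:
$$\mathcal E^S=\{A\}\cup\{(x,y):\ x>x_B,\ 0<y<g(x)\}.$$
The function $g$ is determined by an explicit equation in Bessel functions. It decreases from $g(x_B)=y_B$, and $g(x)\sim4\pi/\log x$ at infinity. The closest earlier result we know is the inequality $\lambda_1^{-1}+\mu_1^{-1}+\mu_2^{-1}\ge3|\Omega|/(4\pi)$ of J.~Hersch \cite{Her}, whose extremal is the hemisphere. It gives $1/x+2/y\ge3/(4\pi)$ on $\mathcal E^S$. This already excludes part of the strip, but it says nothing near $A$ and does not force $y$ to be small when $x$ is large.

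Section \ref{secconv} deals with convex sets and the product $F=xy$. The upper bound in \cite[Theorem 3.3]{FH} is $9\pi^2j^2\approx513.7$. It rests on the inequality $\mu_1\le\pi^2w^2/|\Omega|^2$ of \cite{HLL}, where $w$ is the minimal width. The recent sharp estimate $\lambda_1w^2\le4\pi^2$ of B.~Bogosel \cite{Bo} brings it down to $4\pi^4\approx389.6$. We prove that $F<237$. This constant is not optimal, but it exceeds the optimal one by less than $22\%$. In \cite[Conjecture 2]{FH} the disc is proposed as the maximizer of $F$, but the square does better. We obtain the correct form of that statement: the disc maximizes $x^py$ in $\mathcal K$ exactly when $p\le1/(\kappa-1)\approx0.418$.

For area $\pi$ and $\lambda_1=20$, the answers are therefore the following.
\begin{itemize}
\item In $\mathcal O$, the values of $\mu_1$ fill $[0,\kappa)$. In particular the value $3$, asked about in \cite{FH}, is attained.
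\item In $\mathcal S$, they fill $(0,g(20\pi)/\pi)$, and $g(20\pi)/\pi<2.62$.
\end{itemize}

\section{The diagram for the general case}\label{secgen}
\subsection{Continuous families of domains}
A family $(\Omega_p)$ in $\mathcal O$ will be called {\it regular} if, as $p'\to p$, the set $\Omega_{p'}$ is the image of $\Omega_p$ under a bi-Lipschitz map whose differential tends uniformly to the identity. By the min-max principle, $x$ and $y$ are continuous along such a family. The Poincar\'e--Miranda theorem then gives the following criterion.

\begin{lemma}\label{miranda}
Let $(\Omega_{s,\tau})$, $(s,\tau)\in[s_1,s_2]\times[0,1]$, be a regular family. Suppose that $y(\Omega_{s,1})<y_0<y(\Omega_{s,0})$ for all $s$. Suppose also that $x(\Omega_{s,\tau})-x_0$ is positive on one of the sides $s=s_1$, $s=s_2$ and negative on the other. Then $(x,y)=(x_0,y_0)$ for some member of the family.
\end{lemma}

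The parameter $\tau$ will be the height of a thin spike, which lowers $y$ at little cost in area.

\begin{lemma}\label{spike}
Let $\eta,y_0>0$. There is a smooth $2\pi$-periodic function $h\ge0$ such that $S=\{t<1+h(\theta)\}$ has area less than $\pi+\eta$, and $y(\Omega)<y_0$ for every $\Omega\in\mathcal O$ with $\Omega\subset S$ and $|S\setminus\Omega|$ small enough.
\end{lemma}
\begin{proof}
Fix $L$ with $2\pi^2(\pi+\eta)<y_0L^2$. Take $0\le h\le2L$, equal to $2L$ on an arc $I$ and supported in an arc of length $2|I|$. If $I$ is short, then $|S|<\pi+\eta$. For $i=0,1$, let $u_i=\sin(\pi(t-1)/L)$ when $iL<t-1<(i+1)L$, and $u_i=0$ otherwise. These Lipschitz functions have disjoint supports up to a null set, and their Rayleigh quotients on $S$ are at most $2\pi^2/L^2$. Their quotients on $\Omega$ tend to those on $S$ as $|S\setminus\Omega|\to0$, and the larger of the two bounds $\mu_1(\Omega)$ from above.
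\end{proof}

For $0\le\tau\le1$ we put $T_\tau(z)=(1+\tau h(\theta))z$. These maps are uniformly bi-Lipschitz, and $\D\subset T_\tau(\D)\subset T_1(\D)=S$.

\subsection{The diagram $\mathcal E$}
As in \cite{FH}, we raise $\lambda_1$ by a periodic perforation in the spirit of \cite{CM}.

\begin{theorem}\label{thgen}
We have $\mathcal E=\{A\}\cup\big((x_B,+\infty)\times[0,y_B)\big)$.
\end{theorem}
\begin{proof}
One inclusion follows from \eqref{classical} and its equality cases. For the other, let $x_0>x_B$. The point $(x_0,0)$ is attained by the union of $\D$ and finitely many smaller discs, all with disjoint closures.

Now let $0<y_0<y_B$, and apply Lemma \ref{spike} with $\eta$ such that $(\pi+\eta)j^2<x_0$. Consider the closed squares of the grid $\eps\mathbb Z^2$ that lie in $\D$. Let $D_{\eps,s}$ be $\D$ minus the closed discs of radius $s\le\eps^{3/2}$ concentric with these squares, and set $\Omega_{s,\tau}=T_\tau(D_{\eps,s})$. For fixed small $\eps$ this family is regular. The holes have total area $O(\eps)$. We check the four sides in Lemma \ref{miranda}.

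{\it The side $\tau=1$.} Lemma \ref{spike} gives $y<y_0$ for small $\eps$.

{\it The side $\tau=0$.} In each hole, use a rescaled copy of a fixed extension operator $H^1(B_2\setminus\overline{B_1})\to H^1(B_2)$ that preserves constants. This yields extension operators $H^1(D_{\eps,s})\to H^1(\D)$ bounded independently of $\eps$ and $s$. Suppose that $\mu_1(D_{\eps,s})\to\mu<\kappa$ along a sequence with $\eps\to0$. A subsequence of the extended normalized eigenfunctions converges in $L^2(\D)$ and weakly in $H^1(\D)$. The limit has mean zero, norm one and Dirichlet integral at most $\mu$, which is impossible. Hence $y>y_0$ for small $\eps$, uniformly in $s$.

{\it The side $s=s_2:=\eps^{3/2}$.} A function $u\in H^1_0(D_{\eps,s})$ vanishes on a proportion $\pi\eps$ of each square $Q$. If $u_Q$ is its mean on $Q$, then
$$\int_Qu^2\le\frac1{\pi\eps}\int_Q(u-u_Q)^2\le\frac{\eps}{\pi^3}\int_Q|\nabla u|^2 .$$
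The rest of $\D$ lies within $\sqrt2\,\eps$ of $\partial\D$, so it contributes at most $C\eps^2\int_\D|\nabla u|^2$ to $\int_\D u^2$. Thus $\lambda_1(\Omega_{s_2,\tau})\ge c/\eps$ uniformly in $\tau$, and $x>x_0$ for small $\eps$. We now fix $\eps$.

{\it The side $s=s_1$.} Points have zero capacity, so $\lambda_1(\Omega_{s,\tau})$ decreases to $\lambda_1(T_\tau(\D))\le j^2$ as $s\downarrow0$. The convergence is uniform in $\tau$ by Dini's theorem. Hence $x<x_0$ if $s_1$ is small enough.
\end{proof}

\section{The diagram for the simply connected case}\label{secsc}
\subsection{Test functions with a free phase}
Weinberger's test function \cite{W} has the form $\Phi(t)e^{i\theta}$. We keep its modulus and optimize its phase. Passing from an optimal phase to a stream function is a familiar step for the magnetic Neumann Laplacian, see \cite{FHe}. For another recent link between magnetic problems and the Szeg\H o--Weinberger inequality, see \cite{MPS}. The new point here is that the resulting energy is controlled sharply by $\lambda_1(\Omega)$.

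\begin{definition}
A profile is a concave non-decreasing function $\Phi\in C^1([0,+\infty))$ such that $\Phi(0)=0$, $\Phi$ is a positive constant for large $t$, and $t\Phi'(t)/\Phi(t)$ is non-increasing. We set
$$H_\Phi(r)=2\pi\int_0^r\Phi(t)^2\,\frac{dt}t .$$
\end{definition}

Since $0<\Phi(t)\le\Phi'(0)t$ for $t>0$, the field $\Phi\nabla\theta$ is bounded and $H_\Phi$ is an increasing bijection of $[0,+\infty)$.

\begin{lemma}\label{phase}
Let $\Phi$ be a profile and let $\Omega\in\mathcal S$ be different from a disc. Wherever the origin lies, there is a real function $\xi\in H^1(\Omega)$ such that
$$\int_\Omega\Phi(|z|)^2|\nabla\theta+\nabla\xi|^2<H_\Phi(\rho(\Omega)).$$
\end{lemma}
\begin{proof}
Let $E$ be the infimum of the left-hand side over $\xi$. We may assume $E>0$. Dilating $\Omega$ and $\Phi$ together, and multiplying $\Phi$ by a constant, we may also assume that
$$E=H_\Phi(1),\qquad\Phi(1)=1.$$
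We must then prove that $\lambda_1(\Omega)<j^2$.

\smallskip\noindent{\bf The stream function.}
Let $Z$ be the projection of $\Phi\nabla\theta$, in $L^2(\Omega;\R^2)$, on the orthogonal complement of $\{\Phi\nabla\xi:\xi\in H^1(\Omega)\}$. Then
$$E=\int_\Omega|Z|^2=\int_\Omega\Phi Z\cdot\nabla\theta .$$
The field $\Phi Z$, extended by zero, is divergence free in $\R^2$. Hence $\Phi Z=(\partial_2\chi,-\partial_1\chi)$ for some $\chi\in H^1_{\rm loc}(\R^2)$. As $\Omega\in\mathcal S$, the set $\R^2\setminus\overline\Omega$ is connected, so we may take $\chi=0$ there. Thus $\chi\in H^1_0(\Omega)$.

We use the conformal coordinates $(\sigma,\theta)$, where $\sigma=\log t$. Write $\widetilde\nabla=(\partial_\sigma,\partial_\theta)$ and $\phi(\sigma)=\Phi(e^\sigma)$. Since $\Phi Z\cdot\nabla\theta=-t^{-1}\partial_t\chi$, the two formulas for $E$ become
\begin{equation}\label{twoE}
E=\iint\phi^{-2}|\widetilde\nabla\chi|^2\,d\sigma\,d\theta=\lim_{\sigma\to-\infty}\int_0^{2\pi}\chi(\sigma,\theta)\,d\theta .
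\end{equation}

\smallskip\noindent{\bf Two radial functions.}
Put
$$\chi_0(\sigma)=\int_\sigma^0\phi^2,\qquad U(\sigma)=\frac{J_0(je^\sigma)}{jJ_1(j)} .$$
Both vanish at $0$ with derivative $-1$, and $U''=-j^2e^{2\sigma}U$. We claim that
\begin{equation}\label{compare}
|U(\sigma)|<|\sigma|\le\frac{|\chi_0(\sigma)|}{\phi(\sigma)}\qquad(\sigma\ne0).
\end{equation}
On $(-\infty,0)$ the function $U$ is positive and strictly concave. Between $0$ and its next zero $\log(j_{0,2}/j)>0.83$, it is negative and strictly convex. Beyond that zero, $|U|\le1/(jJ_1(j))<0.81$. This proves the first inequality. For the second, note that $\log\phi$ is concave. By Jensen's inequality, the mean of $\phi^2$ between $0$ and $\sigma$ is at least the exponential of the mean of $2\log\phi$. It is therefore at least $\phi(0)\phi(\sigma)=\phi(\sigma)$.

\smallskip\noindent{\bf A Dirichlet test function.}
Set $q=\chi/\chi_0$ for $\sigma\neq0$, and $u=Uq$. The quotient $U/\chi_0$ is a $C^1$ function of $t\in[0,+\infty)$ with isolated zeros. Hence $u\in H^1_0(\Omega)$ and $u\not\equiv0$. For $\sigma\ne0$, the classical ground state substitution gives
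\begin{align*}
\phi^{-2}|\widetilde\nabla\chi|^2&=\phi^{-2}\chi_0^2|\widetilde\nabla q|^2-\partial_\sigma(\chi_0q^2),\\
|\widetilde\nabla u|^2-j^2e^{2\sigma}u^2&=U^2|\widetilde\nabla q|^2+\partial_\sigma(UU'q^2).
\end{align*}
Let $Q=\phi^{-2}\chi_0^2-U^2$, which is positive by \eqref{compare}, and let $b=(\chi_0+UU')/\chi_0^2$. Subtracting the two identities, we get
\begin{equation}\label{identity}
|\widetilde\nabla u|^2-j^2e^{2\sigma}u^2+Q|\widetilde\nabla q|^2=\phi^{-2}|\widetilde\nabla\chi|^2+\partial_\sigma(b\chi^2).
\end{equation}
Near $0$ we have $\chi_0=-\sigma-\phi'(0)\sigma^2+o(\sigma^2)$ and $UU'=\sigma+O(\sigma^3)$, so $b$ extends continuously to $\sigma=0$. As $\sigma\to-\infty$ we have $\chi_0\to E/(2\pi)$ and $UU'\to0$, so $b\to2\pi/E$.

Integrate \eqref{identity} over $\{\sigma>\sigma_1,\ |\sigma|>\eps\}$ and let $\eps\to0$. The terms at $\sigma=\pm\eps$ cancel in the limit, because $\int\chi^2d\theta$ is continuous in $\sigma$. When $\sigma_1$ is very negative, the remaining boundary term satisfies
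$$-b(\sigma_1)\int_0^{2\pi}\chi(\sigma_1,\theta)^2d\theta\le-\frac{b(\sigma_1)}{2\pi}\Big(\int_0^{2\pi}\chi(\sigma_1,\theta)\,d\theta\Big)^2.$$
By \eqref{twoE}, this upper bound tends to $-E$ as $\sigma_1\to-\infty$, while the integral of $\phi^{-2}|\widetilde\nabla\chi|^2$ tends to $E$. Therefore
$$\int_\Omega\big(|\nabla u|^2-j^2u^2\big)+\iint Q|\widetilde\nabla q|^2\,d\sigma\,d\theta\le0,$$
and $\lambda_1(\Omega)\le j^2$.

Suppose that $\lambda_1(\Omega)=j^2$. Then $u$ is a first eigenfunction, and $q$ is constant on each of $\{\sigma<0\}$ and $\{\sigma>0\}$. The second constant is zero, since $\chi$ has compact support. So $u$ is a multiple of $J_0(j|z|)\mathbf 1_\D$. A first eigenfunction does not vanish in $\Omega$, hence $\Omega=\D$, which was excluded.
\end{proof}

Next we choose the origin so that the test function has mean zero.

\begin{proposition}\label{basic}
Let $\Phi$ be a profile and let $\Omega\in\mathcal S$ be different from a disc. There is $a\in\R^2$ such that
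\begin{equation}\label{eqbasic}
\mu_1(\Omega)\int_\Omega\Phi(|z-a|)^2<\int_\Omega\Phi'(|z-a|)^2+H_\Phi(\rho(\Omega)).
\end{equation}
\end{proposition}
\begin{proof}
Write $H=H_\Phi(\rho(\Omega))$, $\theta_a=\arg(z-a)$ and
$$I(a,\xi)=\int_\Omega\Phi(|z-a|)^2|\nabla\theta_a+\nabla\xi|^2 .$$
This quantity is convex in $\xi$, and it is continuous in $a$ by dominated convergence. Since $\Phi$ is bounded, there is $R$ such that $I(a,0)<H$ on $O_0=\{|a|>R\}$. By Lemma \ref{phase}, we can cover $\overline{B_R}$ by bounded open sets $O_1,\dots,O_n$ and find $\xi_i\in H^1(\Omega)$ with $I(\cdot,\xi_i)<H$ on $O_i$. Take a continuous partition of unity $(\zeta_i)_{0\le i\le n}$ subordinate to $(O_i)$, and let $\xi_a=\sum_{i\ge1}\zeta_i(a)\xi_i$. Then $I(a,\xi_a)<H$ for every $a$, and $\xi_a=0$ for large $|a|$.

Define $W_a=\Phi(|z-a|)e^{i(\theta_a+\xi_a)}\in H^1(\Omega;\mathbb C)$. The map $a\mapsto\int_\Omega W_a$ is continuous, and $\operatorname{Re}\big(\bar a\int_\Omega W_a\big)<0$ for large $|a|$. By Brouwer's theorem it vanishes at some $a$. The real and imaginary parts of $W_a$ are then admissible for $\mu_1(\Omega)$, and
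$$\mu_1(\Omega)\int_\Omega|W_a|^2\le\int_\Omega|\nabla W_a|^2=\int_\Omega\Phi'(|z-a|)^2+I(a,\xi_a).$$
This gives \eqref{eqbasic}.
\end{proof}

\subsection{A one-dimensional problem}
Inequality \eqref{eqbasic} leads us to define, for $0<\rho\le1$,
\begin{equation}\label{defm}
m(\rho)=\min_{v\ne0}\frac{\int_0^1v'^2\,t\,dt+\int_0^\rho v^2\,t^{-1}dt}{\int_0^1v^2\,t\,dt},
\end{equation}
where $v$ runs over the functions for which the numerator is finite. One may think of the unit disc cut by very many radial slits running from $t=\rho$ to $t=1$.

The minimum is the first eigenvalue of a Sturm--Liouville problem. It is simple, and $m(\rho)\le m(1)=\kappa$. The minimizer $\Phi_\rho$, normalized by $\Phi_\rho(1)=1$, is positive on $(0,1]$ and of class $C^1$. It solves
\begin{equation}\label{ode}
-(t\Phi_\rho')'+t^{-1}\mathbf 1_{\{t<\rho\}}\Phi_\rho=m(\rho)\,t\,\Phi_\rho,\qquad\Phi_\rho(0)=\Phi_\rho'(1)=0 .
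\end{equation}
We extend it by $1$ for $t>1$. With $k=\sqrt{m(\rho)}$, it is a multiple of $J_1(kt)$ on $[0,\rho]$ and of $J_0(kt)Y_1(k)-Y_0(kt)J_1(k)$ on $[\rho,1]$. Hence $k$ is the smallest positive root of
\begin{equation}\label{bessel}
J_1'(k\rho)\big[J_0(k\rho)Y_1(k)-Y_0(k\rho)J_1(k)\big]+J_1(k\rho)\big[J_1(k\rho)Y_1(k)-Y_1(k\rho)J_1(k)\big]=0 .
\end{equation}

\begin{lemma}\label{lemm}
The function $\Phi_\rho$ is a profile. The function $m$ is of class $C^1$ and satisfies
\begin{equation}\label{deriv}
\frac{\rho\,m'(\rho)}{2m(\rho)}=\frac{\Phi_\rho(\rho)^2}{m(\rho)-\Phi_\rho(\rho)^2}>0
\end{equation}
and
\begin{equation}\label{linear}
m(\rho)\le\frac{\kappa(\kappa-1)}{\kappa-\rho^2}.
\end{equation}
Moreover, $m(\rho)\sim2/\log(1/\rho)$ as $\rho\to0$.
\end{lemma}
\begin{proof}
Write $\Phi=\Phi_\rho$ and $m=m(\rho)$. On $[\rho,1]$, equation \eqref{ode} shows that $t\Phi'$ decreases to $0$. So $\Phi$ increases there, while $\Phi'$ and $t\Phi'/\Phi$ decrease. On $[0,\rho]$ the variable $s=kt$ stays in $[0,j'_{1,1}]$, where $J_1$ increases. There $s^2J_2(s)=\int_0^sr^2J_1(r)\,dr\le s^3J_1(s)/3$, so $J_1''=J_2/s-J_1\le0$. Also $sJ_1'/J_1=1-\sum_n2s^2/(j_{1,n}^2-s^2)$ decreases. Thus $\Phi$ is a profile.

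The numerator in \eqref{defm} has a fixed domain and is of class $C^1$ in $\rho$. The formula for the derivative of a simple eigenvalue gives $\rho\,m'\int_0^1\Phi^2t\,dt=\Phi(\rho)^2$. On each side of $\rho$, the derivative of $(t\Phi')^2+(mt^2-\mathbf 1_{\{t<\rho\}})\Phi^2$ is $2mt\Phi^2$. Hence $2m\int_0^1\Phi^2t\,dt=m-\Phi(\rho)^2$, and \eqref{deriv} follows.

For $\rho=1$ the last identity reads $\int_0^1\Phi_1^2t\,dt=(\kappa-1)/(2\kappa)$. So the test function $\Phi_1(t/\rho)$ in \eqref{defm} has numerator $(\kappa-1)/2$ and denominator $(1-\rho^2/\kappa)/2$. This proves \eqref{linear}.

Let $\ell=\log(1/\rho)$. The function equal to $t/\rho$ on $[0,\rho]$ and to $1+\log(t/\rho)$ on $[\rho,1]$ has numerator $1+\ell$ and denominator equivalent to $\ell^2/2$. Conversely, for any $v$, let $N_1$ and $N_2$ be the contributions of $(0,\rho)$ and $(\rho,1)$ to the numerator. Then $v^2\le\int_0^\rho2|vv'|\le N_1$ on $[0,\rho]$. Hence $v^2\le(\sqrt{N_1}+\sqrt{\ell N_2})^2\le(1+\ell)(N_1+N_2)$ on $[0,1]$, and $m\ge2/(1+\ell)$.
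\end{proof}

The same number $m(\rho)$ is a lower bound for star-shaped domains. This is the reason why our inequality will be optimal.

\begin{lemma}\label{star}
Let $\Omega=\{t<R(\theta)\}$, where $R$ is smooth and $\rho\le R\le1$. Then $\mu_1(\Omega)\ge m(\rho)$.
\end{lemma}
\begin{proof}
Let $u\in H^1(\Omega)$ have mean zero on the circle $t=\rho$. Let $u_0(t)$ be the circular mean of $u$ for $t<\rho$, and $u_0=0$ for $t\ge\rho$. The functions $u_0$ and $v=u-u_0$ are orthogonal in $L^2(\Omega)$, and so are their gradients. Since $u_0\in H^1_0(B_\rho)$ and $m(\rho)<j^2$, we have $\int|\nabla u_0|^2\ge m(\rho)\int u_0^2$.

For $v$, use Wirtinger's inequality on the circles $t<\rho$. Then apply \eqref{defm} on almost every ray, extending $v$ by a constant beyond $R(\theta)$. This gives
$$\int_\Omega|\nabla v|^2\ge\int_0^{2\pi}\Big(\int_0^{R(\theta)}(\partial_tv)^2t\,dt+\int_0^\rho v^2\frac{dt}t\Big)d\theta\ge m(\rho)\int_\Omega v^2 .$$
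The Rayleigh quotient is thus at least $m(\rho)$ on a subspace of codimension one.
\end{proof}

\subsection{The diagram $\mathcal E^S$}
Together, Proposition \ref{basic} and Lemma \ref{star} determine the diagram.

\begin{theorem}\label{main}
Let $g(x)=\pi\,m\big(\sqrt{x_B/x}\big)$, with $m$ given by \eqref{defm} or \eqref{bessel}. Then
$$\mathcal E^S=\{A\}\cup\{(x,y):\ x>x_B,\ 0<y<g(x)\},$$
and every point of this set is attained by a smooth star-shaped domain. The function $g$ is strictly decreasing, $g(x_B)=y_B$, and $g(x)\sim4\pi/\log x$ as $x\to+\infty$.
\end{theorem}
\begin{proof}
The properties of $g$ follow from Lemma \ref{lemm}.

\smallskip\noindent{\bf The inequality.}
Let $\Omega\in\mathcal S$ have area $\pi$ and be different from a disc. Then $y(\Omega)>0$ and $\rho:=\rho(\Omega)=\sqrt{x_B/x(\Omega)}<1$. Apply Proposition \ref{basic} to $\Phi=\Phi_\rho$. The function $G=\Phi'^2-m(\rho)\Phi^2$ is non-increasing, so $\int_\Omega G(|z-a|)\le\int_\D G(|z|)$. Consequently
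$$\big(\mu_1(\Omega)-m(\rho)\big)\int_\Omega\Phi(|z-a|)^2<\int_\D G(|z|)+H_\Phi(\rho)=0,$$
where the last equality holds because $\Phi$ is the minimizer in \eqref{defm}. Thus $y(\Omega)<g(x(\Omega))$.

\smallskip\noindent{\bf Attainment.}
Let $x_0>x_B$ and $0<y_0<g(x_0)$. Choose $s_1<\sqrt{x_B/x_0}<s_2<1$ with $\pi m(s_1)>y_0$. Apply Lemma \ref{spike} with $\eta$ such that $(\pi+\eta)j^2/s_2^2<x_0$. Let $c_n$ be a smooth function from the circle to $[0,1]$ that vanishes at the multiples of $2\pi/n$ and equals $1$ outside a set of measure $1/n$. Consider the regular family
$$\Omega_{s,\tau}=\big\{t<s+\big(1-s+\tau h(\theta)\big)c_n(\theta)\big\},\qquad(s,\tau)\in[s_1,s_2]\times[0,1].$$
We have $B_s\subset\Omega_{s,\tau}\subset T_\tau(\D)$, and $|T_\tau(\D)\setminus\Omega_{s,\tau}|=O(1/n)$ uniformly.

For large $n$, Lemma \ref{spike} gives $y(\Omega_{s,1})<y_0$, and Lemma \ref{star} gives $y(\Omega_{s,0})\ge|\Omega_{s,0}|\,m(s_1)>y_0$. By inclusion, $x(\Omega_{s_2,\tau})\le(\pi+\eta)j^2/s_2^2<x_0$.

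Finally, a function $u\in H^1_0(\Omega_{s_1,\tau})$ vanishes on the half-lines $\{t\ge s_1,\ \theta\in\frac{2\pi}n\mathbb Z\}$. Poincar\'e's inequality on circular arcs gives $\int_{\{t>s_1\}}u^2\le Cn^{-2}\int|\nabla u|^2$. So, for any sequence $\tau_n$, every weak $H^1$ limit of the normalized first eigenfunctions of $\Omega_{s_1,\tau_n}$ belongs to $H^1_0(B_{s_1})$ and has $L^2$ norm one. Hence
$$\liminf_{n\to\infty}\,\min_\tau x(\Omega_{s_1,\tau})\ge\pi j^2/s_1^2>x_0 .$$
Lemma \ref{miranda} therefore applies for large $n$.
\end{proof}

With \eqref{linear} we obtain a weaker inequality that involves no implicit function.

\begin{corollary}
Every $\Omega\in\mathcal S$ satisfies
$$\frac{\kappa-1}{\mu_1(\Omega)}+\frac{j^2}{\kappa\,\lambda_1(\Omega)}\ge\frac{|\Omega|}\pi,$$
with equality only for discs.
\end{corollary}

\section{The diagram for the convex case}\label{secconv}
\subsection{The upper hyperbola}
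The proof of Theorem \ref{main} only used the trivial bound $|\Omega\cap B_t(a)|\le\pi t^2$. For convex sets, $\lambda_1$ forces this area to grow at most linearly.

\begin{lemma}\label{growth}
If $K\in\mathcal K$ has circumradius $R$, then $\lambda_1(K)|K|^2\le\pi^2j^2R^2$.
\end{lemma}
\begin{proof}
Assume $R=1$. Let $P$ be the perimeter, write the inradius as $r=\sin\beta$ with $0<\beta\le\pi/2$, and put $c=\cos\beta$. Place the origin at an incentre, and let $\nu$ be the outer unit normal. We use two known results. The first is the P\'olya--Szeg\H o bound (\cite{PS}, see also \cite{FK}):
$$\lambda_1(K)\le\frac{j^2}{2|K|}\int_{\partial K}\frac{ds}{z\cdot\nu}.$$
The second says that symmetric slices of a disc maximize area and perimeter for given inradius and circumradius \cite{BHS}:
$$|K|\le a_*:=2(\beta+rc),\qquad P\le P_*:=4(\beta+c).$$

All widths of $K$ are at most $2$, so $r\le z\cdot\nu\le2-r$ on $\partial K$. This implies $r(2-r)/(z\cdot\nu)\le2-z\cdot\nu$. Since $\int_{\partial K}z\cdot\nu=2|K|$ and $a_*\le P_*/2$, we obtain
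$$\frac{\lambda_1(K)|K|^2}{j^2}\le\frac{|K|(P-|K|)}{r(2-r)}\le\frac{a_*(P_*-a_*)}{r(2-r)}=4\,\frac{(\beta+c)^2-c^2(1-r)^2}{r(2-r)} .$$
It remains to show that $\Theta(\beta)=\frac{\pi^2}4r(2-r)-(\beta+c)^2+c^2(1-r)^2$ is non-negative. We have $\Theta(0)=\Theta(\pi/2)=0$ and
$$\Theta'(\beta)=2c(1-r)N(r),\qquad N(r)=\frac{\pi^2}4-2-r+2r^2-\frac{\arcsin r}{\sqrt{1-r^2}} .$$
The Taylor series $r+\frac23r^3+\cdots$ of the last quotient has non-negative coefficients, so $N'(r)\le-2(1-r)^2$. Thus $\Theta$ first increases and then decreases, and $\Theta\ge0$.
\end{proof}

\begin{theorem}\label{thF}
For every $\Omega\in\mathcal K$,
$$F(\Omega)=|\Omega|^2\lambda_1(\Omega)\mu_1(\Omega)<4.15\,\pi^2j^2<237 .$$
\end{theorem}
\begin{proof}
Let $M=4.15$. For a disc, $F=\kappa\pi^2j^2$ and $\kappa<M$. Otherwise, scale $\Omega$ so that $\rho(\Omega)=1$, and write $|\Omega|=\pi L$. Then $L>1$ and $F(\Omega)=\pi^2j^2L^2\mu_1$. Since $\lambda_1(\Omega\cap B_t(a))\ge j^2$ whenever this set is non-empty, Lemma \ref{growth} gives
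$$|\Omega\cap B_t(a)|\le\pi\min(t^2,t)\qquad\text{for all $a$ and $t$.}$$

Apply Proposition \ref{basic} to the profile $\Phi(t)=\sin\big(\frac\pi{2L}\min(t,L)\big)$. The function $G=\Phi'^2-\mu_1\Phi^2$ is non-increasing, and constant for $t\ge L$. Hence
$$-H_\Phi(1)<\int_\Omega G(|z-a|)=\pi LG(L)-\int_0^LG'(t)|\Omega\cap B_t(a)|\,dt\le\pi\int_0^12tG\,dt+\pi\int_1^LG\,dt .$$
With $c=2\int_0^1\Phi^2t^{-1}dt$ and $d=\int_0^1(2t-1)\Phi^2dt>0$, this reads
$$L^2\mu_1\Big(1+\frac{2d}L\Big)<\frac{\pi^2}4\Big(1-\frac{2d}L\Big)+2Lc .$$
So it suffices to prove that
\begin{equation}\label{suff}
2Lc-\frac{2d}L\Big(M+\frac{\pi^2}4\Big)\le M-\frac{\pi^2}4=1.682\ldots
\end{equation}

Put $s=\pi/L\in(0,\pi)$. Then $c=\sum_{n\ge1}(-1)^{n+1}\frac{s^{2n}}{2n(2n)!}$ and $d=\sum_{n\ge1}(-1)^{n+1}\frac{n\,s^{2n}}{(2n+2)!}$. Both series alternate with decreasing terms, so
$$c\le\frac{s^2}4-\frac{s^4}{96}+\frac{s^6}{4320},\qquad d\ge\frac{s^2}{24}-\frac{s^4}{360}.$$
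The left-hand side of \eqref{suff} is therefore at most $1.571s-0.24s^3+0.0132s^5$. The derivative of this polynomial is quadratic in $s^2$. Its only local maximum in $(0,\pi)$ is at $s^2=3.015\ldots$, where its value is $1.679\ldots$, and its value at $\pi$ is $1.53\ldots$ This proves \eqref{suff}.
\end{proof}

\subsection{The powers for which the disc is optimal}
A square has $F=2\pi^4=194.8\ldots$, whereas $F(\D)=\kappa\pi^2j^2=193.4\ldots$ So the upper bound in \cite[Conjecture 2]{FH} does not hold. It becomes true once the power of $\lambda_1$ is lowered, and we can find the exact threshold.

\begin{theorem}\label{thpower}
Let $\alpha=1/(\kappa-1)=0.418\ldots$ Every $\Omega\in\mathcal K$ satisfies
$$x(\Omega)^\alpha y(\Omega)\le x_B^\alpha\,y_B,$$
with equality only for discs. The same holds for every exponent $p<\alpha$. For $p>\alpha$, there are smooth convex domains arbitrarily close to $\D$ with $x^py>x_B^py_B$.
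\end{theorem}
\begin{proof}
{\bf The inequality.}
We first show that
\begin{equation}\label{power}
m(\rho)\le\kappa\rho^{2\alpha}\qquad\text{for }2/3\le\rho^2\le1 .
\end{equation}
Write $\rho^2=1-\delta$, $m=m(\rho)$ and $\Phi=\Phi_\rho$. By \eqref{linear}, $m\le\kappa/(1+\alpha\delta)$. On $[\rho,1]$, equation \eqref{ode} and $\Phi\le1$ give $t\Phi'\le m(1-t^2)/2$. By convexity, $-\log(1-\delta)-\delta\le0.22\,\delta$ for $0\le\delta\le1/3$. Since $0.11\kappa<\alpha$, we get
$$1-\Phi(\rho)\le\frac m4\big(-\log(1-\delta)-\delta\big)\le\frac{\alpha\delta}{2(1+\alpha\delta)} .$$
Hence $\Phi(\rho)^2\ge2\Phi(\rho)-1\ge1/(1+\alpha\delta)\ge m/\kappa$. By \eqref{deriv}, $\rho m'/m\ge2\alpha$. Integrating from $\rho$ to $1$ yields \eqref{power}.

Let $\Omega\in\mathcal K$ be different from a disc. If $x\le\frac32x_B$, Theorem \ref{main} and \eqref{power} give $y<y_B(x_B/x)^\alpha$. If $x\ge\frac32x_B$, Theorem \ref{thF} and $\alpha<1/2$ give
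$$\frac{x^\alpha y}{x_B^\alpha y_B}=\frac{F(\Omega)}{F(\D)}\Big(\frac{x_B}x\Big)^{1-\alpha}<\frac{4.15}\kappa\sqrt{\frac23}<1 .$$
The case $p<\alpha$ follows, because $x\ge x_B$.

\smallskip\noindent{\bf Optimality of the exponent.}
Fix $n\ge3$ and let $e_n=\sqrt{n+1}\,z^n$. For small $\eps$, the map $z+\eps z^{n+1}/\sqrt{n+1}$ sends $\D$ conformally onto a smooth convex domain $\Omega_\eps$ of area $\pi(1+\eps^2)$. The eigenvalues of $\Omega_\eps$ are those of
$$-\Delta u=\Lambda\big(1+2\eps\operatorname{Re}e_n+\eps^2|e_n|^2\big)u\quad\text{in }\D .$$

In the Dirichlet case, $\Lambda_0=j^2$ is a simple eigenvalue at $\eps=0$. In the Neumann case, $\Lambda_0=\kappa$ is simple in the invariant class of functions with $u(e^{2\pi i/n}z)=e^{2\pi i/n}u(z)$. The perturbed eigenfunction and its conjugate account for both Neumann eigenvalues near $\kappa$, so this branch is $\mu_1(\Omega_\eps)$. In both cases the eigenfunction $u_0$, normalized in $L^2(\D)$, has radial modulus, so the first variation vanishes. Second order perturbation theory for a simple eigenvalue gives
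$$\frac{\Lambda_0}{\Lambda(\eps)}=1+(a_n+b_n)\eps^2+O(\eps^3),$$
where
$$a_n=\int_\D|e_nu_0|^2,\qquad b_n=\sum_{\Lambda_l>\Lambda_0}\frac{\Lambda_0}{\Lambda_l-\Lambda_0}\Big|\int_\D2(\operatorname{Re}e_n)\,u_0\overline{u_l}\Big|^2 .$$
Here $(\Lambda_l,u_l)$ are the orthonormal eigenpairs of $\D$ for the boundary condition considered.

Now let $n\to\infty$. The functions $(\operatorname{Re}e_n)u_0$ tend weakly to $0$ in $L^2(\D)$, and the weights $\Lambda_0/(\Lambda_l-\Lambda_0)$ tend to $0$ as $l\to\infty$. Hence $b_n\to0$. The density $|e_n|^2$ has mass $\pi$ and concentrates on $\partial\D$, so $a_n\to\pi|u_0(1)|^2$. This limit is $0$ in the Dirichlet case and $\kappa/(\kappa-1)=1+\alpha$ in the Neumann case. Taking the area into account, we find
$$\frac{x(\Omega_\eps)^p\,y(\Omega_\eps)}{x_B^p\,y_B}=1+\gamma_n\eps^2+O(\eps^3),\qquad\lim_{n\to\infty}\gamma_n=p-\alpha .$$
If $p>\alpha$, we fix $n$ with $\gamma_n>0$ and let $\eps\to0$.
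\end{proof}

\subsection{An open question}
The functional $F$ has a maximizer in $\mathcal K$ by \cite[Proposition 3.6]{FH}. The square and Theorem \ref{thF} show that
$$194.8<\max_{\mathcal K}F<237,$$
and by Theorem \ref{thpower} the disc is not even a local maximizer. We have not determined the exact maximum or the optimal shape.

\end{document}
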